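\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\wY}{\widetilde{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\keywords{Autoregressive process, Gaussian noise, Law of the iterated logarithm, Maximum likelihood estimator, Quadratic strong law, Strong consistency.}

\begin{document}

\title[Strong consistency of the MLE]{Strong consistency of the MLE in every autoregressive process driven by a stationary Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

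\begin{abstract}
Our first aim is to prove that the maximum likelihood estimator of an AR($p$) process driven by a stationary Gaussian noise of known covariance is strongly consistent as soon as the likelihood exists. The roots may be stable, of unit modulus or explosive, and nothing is assumed on the memory of the noise. Our second aim is to obtain exact rates. The quadratic strong law and the law of the iterated logarithm hold for every regular noise and every parameter. For a stable parameter and an arbitrary noise, we show that white noise is the least favourable case in the law of the iterated logarithm, and we give a necessary and sufficient condition for the classical quadratic strong law.
\end{abstract}

\maketitle

\section{Introduction.}

When an autoregression is driven by a white noise, the least squares estimator is strongly consistent wherever the roots lie. This is a theorem of Lai and Wei \cite{LW83}, and rates were later given in \cite{DST91,N05}. With a correlated noise, least squares is in general inconsistent, and one turns to the maximum likelihood estimator (MLE). For a regular stationary Gaussian noise, Brouste, Cai and Kleptsyna \cite{BCK14} proved that the MLE is asymptotically normal in the stable case, and that it is strongly consistent for every parameter when the order is $p=1$. For general $p$, Soltane \cite{S18} obtained strong consistency, a quadratic strong law and a law of the iterated logarithm (LIL). He assumed stability and a polynomial decay of the partial autocorrelation function (PACF) of the noise, and raised the question of removing the decay condition. A change-point test for $p=1$ was then studied in \cite{BCSW20}. To our knowledge, \cite{BCK14,S18} remain the best almost sure results for this model.

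The process studied here is given by
\begin{equation}\label{model}
X_k=\sum_{i=1}^p\theta_iX_{k-i}+\xi_k\quad(k\geqslant0),\qquad X_{-1}=\dots=X_{-p}=0,
\end{equation}
where $(\xi_k)_{k\in\mathbb Z}$ is a centered stationary Gaussian sequence of known covariance. We prove the strong consistency theorem of \cite{S18} with all three of its hypotheses removed. We also extend its two rate results to every regular noise and every $\theta\in\dR^p$, and we determine what becomes of them in the stable case when the noise is not regular.

The standard criterion for strong consistency \cite{LW82} asks that $\log\lambda_{\max}=o(\lambda_{\min})$ for the observed information. It is not available here, since $\lambda_{\max}$ may grow arbitrarily fast. Some structure has to replace it: in dimension larger than one, general self-normalized martingales admit no nontrivial scale-invariant bound \cite{CQRZ26}, and least squares can be inconsistent in explosive vector autoregressions \cite{N08}. We use the fact that the $p$ regressors are the images of the innovations under \emph{commuting} matrices of trace zero. A Gaussian integration by parts then bounds the likelihood ratio independently of the parameter, the noise and the sample size. Stationarity converts this into a lower bound on the information.

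Section \ref{S2} describes the model and Section \ref{S3} states the results. After a short conclusion, the tools are gathered in Section \ref{S5} and the theorems are proved in Section \ref{S6}.

\section{Preliminaries.}\label{S2}

\subsection{Model and assumptions.}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $A^*$ for the transpose of $A$, and $\preceq$ for the order on symmetric matrices. The positive constants $c,C$ may change from line to line. In almost sure statements, the constants implied by $O(\cdot)$ may be random. We set
\[
a_n=\Big(\frac{2\log\log n}{n}\Big)^{1/2}.
\]
Let $A$ be the companion matrix with first row $\theta^*$ and ones on the subdiagonal, let $b=(1,0,\dots,0)^*$, and let $Y_k=(X_{k-1},\dots,X_{k-p})^*$. Then
\begin{equation}\label{state}
X_k=\theta^*Y_k+\xi_k,\qquad Y_{k+1}=AY_k+b\xi_k,\qquad Y_0=0.
\end{equation}
The vectors $b,Ab,\dots,A^{p-1}b$ form a basis of $\dR^p$. Hence
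\[
\Gamma_\ell=\sum_{j=0}^{\ell-1}A^jbb^*A^{*j}
\]
is positive definite for $\ell\geqslant p$. We call $\theta$ \emph{stable} if the spectral radius of $A$ satisfies $\rho(A)<1$.

We normalize $\dE\xi_0^2=1$ and denote by $\mu$ the spectral measure of $\xi$ on the unit circle. Our only standing assumption is that the noise is \emph{nondegenerate}: the covariance matrix of $(\xi_0,\dots,\xi_{n-1})$ is invertible for every $n$. Equivalently, $\mu$ has infinite support. This is exactly the condition for the observations to have a density for every $n$.

Let $(\beta_k)_{k\geqslant1}$ be the PACF of the noise, and put
\[
\sigma_n^2=\prod_{k=1}^n(1-\beta_k^2),\qquad B_n=1+\sum_{k=1}^n\beta_k^2 .
\]
We call the noise \emph{regular} if $\sum\beta_k^2<\infty$. By Szeg\H{o}'s theorem, this means that the density of the absolutely continuous part of $\mu$ has an integrable logarithm. A singular part is allowed.

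\subsection{Model transformation.}

We express the Durbin--Levinson filter through orthogonal polynomials, for which we refer to \cite[Chapters 1 and 2]{Si05}. Let $\varphi_0=1,\varphi_1,\dots$ be the orthonormal polynomials of $L^2(\mu)$. They have real coefficients, and $\varphi_k$ has leading coefficient $1/\sigma_k$. With $\varphi_k^\sharp(z)=z^k\varphi_k(1/z)$, the Szeg\H{o} recursion and the Christoffel--Darboux formula read
\begin{gather}
(1-\beta_k^2)^{1/2}\varphi_k=z\varphi_{k-1}-\beta_k\varphi_{k-1}^\sharp,\label{szego}\\
(1-|z|^2)\sum_{k=0}^m|\varphi_k(z)|^2=|\varphi_m^\sharp(z)|^2-|z\varphi_m(z)|^2.\label{CD}
\end{gather}
For a polynomial or Laurent polynomial $q=\sum q_jz^j$ and a sequence $x$, let $q[x]=\sum q_jx_j$. The normalized innovations $\eps_k=\varphi_k[\xi]$, $k\geqslant0$, are independent $\mathcal N(0,1)$ variables. For scalar or vector sequences, let
\[
\langle x,y\rangle_n=\sum_{k=0}^{n-1}\varphi_k[x]\,\varphi_k[y]^*,
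\]
and for scalar sequences let $\|x\|_n^2=\langle x,x\rangle_n$. Finally, $F$ is the shift $(Fx)_j=x_{j+1}$.

\subsection{Construction of the MLE and known properties.}

Up to a constant, the log-likelihood of $X_0,\dots,X_{n-1}$ at $t\in\dR^p$ is $-\frac12\|X-t^*Y\|_n^2$. Put
\[
U_k=\varphi_k[Y],\qquad G_n=\sum_{k<n}U_kU_k^*,\qquad M_n=\sum_{k<n}U_k\eps_k .
\]
The vector $U_k$ is a linear function of $\eps_0,\dots,\eps_{k-1}$, so $M_n$ is a martingale with bracket $G_n$. The matrix $(Y_1,\dots,Y_p)$ is triangular with $\xi_0$ on its diagonal. Hence $G_n$ is a.s.\ invertible for $n>p$, and the MLE over $\dR^p$ satisfies
\[
\hth_n-\theta=G_n^{-1}M_n.
\]
Twice the log-likelihood ratio between $\hth_n$ and $\theta$ is
\begin{equation}\label{Lambda}
\Lambda_n=M_n^*G_n^{-1}M_n=(\hth_n-\theta)^*G_n(\hth_n-\theta)=\|\xi\|_n^2-\min_v\|\xi-v^*Y\|_n^2 .
\end{equation}
By the Cauchy--Schwarz inequality,
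\begin{equation}\label{CS}
|\langle v^*Y,\xi\rangle_n|\leqslant\Lambda_n^{1/2}\|v^*Y\|_n\qquad(v\in\dR^p).
\end{equation}

As in \cite{LW83}, we separate the roots. Choose a real invertible matrix $D=(D_s,D_u,D_e)$ such that $D_i^*A=A_iD_i^*$ for $i=s,u,e$, where the eigenvalues of $A_s$, $A_u$, $A_e$ have modulus $<1$, $=1$, $>1$ respectively. Empty blocks are omitted. With $b_i=D_i^*b$, define
\begin{equation}\label{Sigma}
I=\sum_{j\geqslant0}A_s^jb_sb_s^*A_s^{*j},\qquad \Sigma(\theta)=D_sI^{-1}D_s^* .
\end{equation}
The matrix $I$ is invertible because the vectors $A_s^jb_s=D_s^*A^jb$, $j<p$, span their space. The matrix $\Sigma(\theta)$ does not depend on the choice of $D$, and it is zero if there is no stable root. For stable $\theta$ we take $D=Id$. Then $I$ solves $I=AIA^*+bb^*$, it is the Fisher information of \cite{BCK14}, and $\Sigma(\theta)=I^{-1}$.

The almost sure results of \cite{S18} (Theorems 3.1 and 3.2 and Proposition 3.1 there) require:
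\begin{itemize}
\item[$(H_1)$] $\theta$ is stable;
\item[$(H_2)$] $\dE\xi_0\xi_n=O(n^{-\alpha})$ for some $\alpha>0$;
\item[$(H_3)$] $\beta_n^2=O(n^{-\alpha})$ for some $\alpha>1$.
\end{itemize}
Note that $(H_3)$ forces the noise to be regular.

\section{Main results.}\label{S3}

\subsection{Almost sure properties of the MLE.}

Our principal result uses none of these hypotheses.

\begin{theo}\label{T1}
For every $p\geqslant1$, every $\theta\in\dR^p$ and every nondegenerate stationary Gaussian noise,
\[
\hth_n\xrightarrow[n\to\infty]{a.s.}\theta .
\]
Moreover, $|\hth_n-\theta|^2=O(n^{-1/(2p+3)})$ a.s.
\end{theo}
\begin{proof}See Section \ref{P1}.\end{proof}

For a regular noise we obtain exact rates, still with no condition on the roots.

\begin{theo}\label{T2}
Let the noise be regular and let $\theta\in\dR^p$ be arbitrary. Then
\begin{equation}\label{QSL}
\frac1{\log n}\sum_{k=p+1}^n(\hth_k-\theta)(\hth_k-\theta)^*\xrightarrow[n\to\infty]{a.s.}\Sigma(\theta),
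\end{equation}
and for every $e\in\dR^p$,
\begin{equation}\label{LIL}
\limsup_{n\to\infty}\frac{e^*(\hth_n-\theta)}{a_n}=-\liminf_{n\to\infty}\frac{e^*(\hth_n-\theta)}{a_n}=(e^*\Sigma(\theta)e)^{1/2}\quad a.s.
\end{equation}
Furthermore, $\sqrt n(\hth_n-\theta)$ converges in law to $\mathcal N(0,\Sigma(\theta))$.
\end{theo}
\begin{proof}See Section \ref{P2}.\end{proof}

Beyond regular noises, the behaviour of the MLE depends on the deterministic matrix
\[
K_n=\sum_{k<n}\varphi_k(A_s)b_sb_s^*\varphi_k(A_s)^*,
\]
which measures the information carried by the zero initial condition.

\begin{theo}\label{T3}
Let $\theta$ be stable and let the noise be any nondegenerate stationary Gaussian sequence.
\begin{enumerate}
\item[(i)] For every $e\in\dR^p$,
\[
\limsup_{n\to\infty}\frac{|e^*(\hth_n-\theta)|}{a_n}\leqslant(e^*I^{-1}e)^{1/2}\quad a.s.
\]
Also, $|\hth_n-\theta|=O(\sigma_{n-p}^{\,c}\log n)$ a.s.\ for some $c=c(\theta)>0$.
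\item[(ii)] We have
\[
\frac1{\log n}\sum_{k=p+1}^n\Big((\hth_k-\theta)(\hth_k-\theta)^*-G_k^{-1}\Big)\xrightarrow[n\to\infty]{a.s.}0.
\]
\item[(iii)] The quadratic strong law \eqref{QSL} holds if and only if
\begin{equation}\label{cond}
\frac1{\log n}\sum_{k=1}^n\frac1k\min\Big(1,\frac{\tr K_k}{k}\Big)\xrightarrow[n\to\infty]{}0 .
\end{equation}
In that case \eqref{LIL} holds as well.
\end{enumerate}
\end{theo}
\begin{proof}See Section \ref{P3}.\end{proof}

\begin{rem}
Every sequence in $(-1,1)$ is the PACF of a nondegenerate noise, by Verblunsky's theorem \cite{Si05}. The choice $\beta_k=k^{-1/2}/\log(k+2)$ gives a regular noise which violates $(H_3)$. By Lemma \ref{LK} below, \eqref{cond} holds for all stable $\theta$ as soon as $\log(1/\sigma_n)=o(\log n)$. This covers some noises which are not regular, such as $\beta_k=(k\log(k+2))^{-1/2}$.
\end{rem}

\begin{rem}
Hypotheses $(H_1)$ and $(H_2)$ alone do not imply \eqref{QSL} or \eqref{LIL}. Take $\dE\xi_0\xi_k=(\sin k)/k$, so that $\mu$ is uniform on the arc $|\arg z|\leqslant1$. Then $\sigma_n\leqslant\|(z-1)^n\|_{L^2(\mu)}\leqslant(2\sin\frac12)^n$. By Theorem \ref{T3}(i), the MLE of a stable parameter converges exponentially fast.
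\end{rem}

\subsection{A uniform bound on the likelihood ratio and application.}

Theorem \ref{T1} rests on the following finite sample estimate. It also shows that the MLE is $\sqrt n$-consistent for every $\theta$, uniformly over all noises.

\begin{theo}\label{T4}
Let $\gamma=1/(2p+1)$. There is a constant $C_p$, depending only on $p$, such that for all $\theta\in\dR^p$, all nondegenerate noises, all $n>p$ and all $t>0$,
\begin{gather}
\dP(\Lambda_n>t)\leqslant C_p\,t^{-\gamma},\label{tail}\\
\dP\big(n(\hth_n-\theta)^*\Gamma_p(\hth_n-\theta)>t\big)\leqslant C_p\,(t^{-\gamma}+n^{-\gamma}).\label{rootn}
\end{gather}
\end{theo}
\begin{proof}See Section \ref{P4}.\end{proof}

\section{Conclusion.}

The MLE in \eqref{model} is strongly consistent whenever the likelihood exists. No decay rate of the PACF is needed for the quadratic strong law or the LIL, which answers the first question raised in the conclusion of \cite{S18}. The almost sure rate $O(a_n)$ is proved when the noise is regular or the parameter is stable. When both properties fail, we obtain the rate $n^{-1/2}$ in probability, but almost surely only the rate of Theorem \ref{T1}. We do not expect its exponent, or the exponent $\gamma$, to be sharp.

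\section{Auxiliary results.}\label{S5}

We use the following known facts on a standard Gaussian vector $\eps$ of any dimension.

\begin{itemize}
\item[(G1)] If $f$ is a polynomial in $\eps$ of degree at most $2$, then $\|f\|_{L^4}\leqslant3\|f\|_{L^2}$ and $\dP(|f|>t\|f\|_{L^2})\leqslant C\exp(-ct)$, with absolute constants \cite[Chapters 5 and 6]{J97}. Thus any sequence $f_n$ of such variables is a.s.\ $O(\|f_n\|_{L^2}\log n)$.
\item[(G2)] If $f\neq0$ is a polynomial in $\eps$ of degree at most $d$, then $\dP(|f|\leqslant s\,\dE|f|)\leqslant Cd\,s^{1/d}$ for all $s>0$, with $C$ absolute (Carbery and Wright \cite[Theorem 8]{CW01}).
\item[(G3)] If $w$ is a polynomial vector field of degree at most $d$, then
\[
\dE\big(\eps^*w(\eps)-\dv w(\eps)\big)^2\leqslant(d+1)\,\dE|w(\eps)|^2 .
\]
Indeed, integration by parts shows that the left side equals $\dE|w|^2+\sum_{i,j}\dE\,\partial_iw_j\,\partial_jw_i$. The Hermite expansion gives $\dE|\nabla w_j|^2\leqslant d\,\dE w_j^2$.
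\end{itemize}

\subsection{The likelihood ratio and the information.}

\begin{prop}\label{key}
For every $\theta\in\dR^p$ and $n>p$,
\[
\dE(\Lambda_n\det G_n)\leqslant p(p+1)\,\dE\det G_n .
\]
\end{prop}

\begin{proof}
Let $\eps=(\eps_k)_{k<n}$, and let $L$ be the invertible matrix such that $Lx=(\varphi_k[x])_{k<n}$. Let $S$ be the $n\times n$ matrix with ones on the subdiagonal and zeros elsewhere. By \eqref{model}, the $j$-th coordinate of $U_k$ is $(N_j\eps)_k$, where
\[
N_j=LS^j\Big(Id-\sum_{i=1}^p\theta_iS^i\Big)^{-1}L^{-1},\qquad1\leqslant j\leqslant p.
\]
These matrices commute and have trace zero.

For $J=\{i_2<\dots<i_p\}\subset\{0,\dots,n-1\}$, empty if $p=1$, define a vector field $w^J$ on $\dR^n$ by
\[
w^J_k(\eps)=\det(U_k,U_{i_2},\dots,U_{i_p})=\sum_\pi\operatorname{sgn}(\pi)\,(N_{\pi(1)}\eps)_k\prod_{r=2}^p(N_{\pi(r)}\eps)_{i_r},
\]
where $\pi$ runs over the permutations of $\{1,\dots,p\}$. We claim that $\dv w^J=\sum_k\partial_kw_k^J=0$. The cancellation is of the same kind as in Piola's identity for cofactors. When $\partial_k$ falls on the first factor, the sum over $k$ produces $\tr N_{\pi(1)}=0$. When it falls on the factor of index $r\geqslant2$, the sum over $k$ produces
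\[
\sum_\pi\operatorname{sgn}(\pi)\,(N_{\pi(r)}N_{\pi(1)}\eps)_{i_r}\prod_{r'\neq1,r}(N_{\pi(r')}\eps)_{i_{r'}} .
\]
This vanishes, because exchanging $\pi(1)$ and $\pi(r)$ changes only the sign of a term.

Now $\eps^*w^J=\det(M_n,U_{i_2},\dots,U_{i_p})$. By the Cauchy--Binet formula,
\[
\sum_J|w^J|^2=p\det G_n,\qquad\sum_J(\eps^*w^J)^2=\det(G_n+M_nM_n^*)-\det G_n=\Lambda_n\det G_n .
\]
Apply (G3) with $d=p$ to each $w^J$ and sum over $J$.
\end{proof}

Stationarity enters through the next lemma. We call \emph{filtered noise} a sequence $y=\sum_{l\in\mathbb Z}f_lF^l\xi$ with deterministic, real, absolutely summable coefficients. With $f=\sum f_lz^l$, every real polynomial $q$ satisfies
\begin{equation}\label{filt}
\dE\,q[y]^2=\|qf\|_{L^2(\mu)}^2\leqslant C\|q\|_{L^2(\mu)}^2 .
\end{equation}
So the covariance matrix of $(\varphi_k[y])_{k<n}$ is bounded in norm, uniformly in $n$. Hence $\|y\|_n^2$ has mean and variance $O(n)$, and (G1) gives $\|y\|_n=O(\sqrt n)$ a.s.

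\begin{lem}\label{Lshift}
If $l,m\geqslant0$ and $l+m\leqslant n$, then $\|F^lx\|_m\leqslant\|x\|_n$ for every real sequence $x$. If $y$ is a filtered noise and $0\leqslant l\leqslant p$, then a.s., uniformly in $x$,
\[
\langle F^{-l}y,x\rangle_n=\langle y,F^lx\rangle_{n-p}+O(\|x\|_n\log n).
\]
\end{lem}

\begin{proof}
The form $\langle\cdot,\cdot\rangle_n$ is unchanged if $(\varphi_k)_{k<n}$ is replaced by another orthonormal basis of the real polynomials of degree less than $n$. The family $(z^l\varphi_k)_{k<m}$ is orthonormal. Completing it with $\chi_1,\dots,\chi_{n-m}$, we get
\[
\langle x',x\rangle_n=\langle F^lx',F^lx\rangle_m+\sum_{i=1}^{n-m}\chi_i[x']\chi_i[x].
\]
The choice $x'=x$ gives the first claim, and also $|\chi_i[x]|\leqslant\|x\|_n$. For the second claim take $m=n-p$ and $x'=F^{-l}y$. Then $\chi_i[x']=O(\log n)$ by \eqref{filt} and (G1).
\end{proof}

\begin{lem}\label{Linfo}
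Let $p\leqslant\ell<n-p$. Suppose that $\|\xi\|_{n-\ell}^2\geqslant n/2$ and that $\Lambda_m\leqslant n/(8\ell)$ for $n-\ell\leqslant m<n$. Then $G_n\succeq\frac n8\Gamma_\ell$, and consequently
\[
(\hth_n-\theta)^*\Gamma_\ell(\hth_n-\theta)\leqslant8\Lambda_n/n .
\]
\end{lem}

\begin{proof}
Let $v\in\dR^p$ and $n-\ell\leqslant m<n$. Lemma \ref{Lshift}, \eqref{state} and \eqref{CS} give
\begin{align*}
\|v^*Y\|_{m+1}^2&\geqslant\|v^*AY+(v^*b)\xi\|_m^2\\
&\geqslant\|v^*AY\|_m^2-2|v^*b|\,\Lambda_m^{1/2}\|v^*AY\|_m+(v^*b)^2\|\xi\|_m^2\\
&\geqslant\Big(1-\frac1{2\ell}\Big)\|v^*AY\|_m^2+(v^*b)^2\big(\|\xi\|_m^2-2\ell\Lambda_m\big).
\end{align*}
Thus $G_{m+1}\succeq(1-\frac1{2\ell})AG_mA^*+\frac n4bb^*$. Iterate this $\ell$ times and use $(1-\frac1{2\ell})^\ell\geqslant\frac12$. The last claim follows from \eqref{Lambda}.
\end{proof}

\begin{lem}\label{Lgram}
There is $c=c(\theta)>0$ such that, for $\ell\geqslant p$ and $v=D_sv_s+D_uv_u+D_ev_e$,
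\[
v^*\Gamma_\ell v\geqslant c\big(|v_s|^2+\ell|v_u|^2+\exp(c\ell)|v_e|^2\big).
\]
\end{lem}

\begin{proof}
Put $m=\ell-p+1\geqslant\ell/p$. Since $p\Gamma_\ell\succeq\sum_{j<m}A^j\Gamma_pA^{*j}$, we have
\[
v^*\Gamma_\ell v\geqslant c\sum_{j<m}\big(|A_s^{*j}v_s|^2+|A_u^{*j}v_u|^2+|A_e^{*j}v_e|^2\big).
\]
For $v_s$ keep the term $j=0$, and for $v_e$ keep the term $j=m-1$. In a Jordan basis, each coordinate of $A_u^{*j}v_u$ has the form $\lambda^jq(j)$, with $|\lambda|=1$ and $q$ a polynomial of degree less than $p$. It remains to see that $\sum_{j<m}|q(j)|^2\geqslant cm|q(0)|^2$. This is trivial for bounded $m$. For large $m$ it holds because the Gram matrix of $1,t,\dots,t^{p-1}$ under the uniform law on $\{j/m:0\leqslant j<m\}$ tends to the Hilbert matrix, which is positive definite.
\end{proof}

\subsection{The stable component.}

Let $Y^i=D_i^*Y$ and $U_k^i=D_i^*U_k$ for $i=s,u,e$. The stable recursion has the stationary solution $\wY_k=\sum_{l\geqslant1}A_s^{l-1}b_s\xi_{k-l}$. With $\eta=\wY_0$ we have $Y_k^s=\wY_k-A_s^k\eta$, hence
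\begin{equation}\label{UV}
U_k^s=V_k-\varphi_k(A_s)\eta,\qquad V_k=\varphi_k[\wY].
\end{equation}
Following an idea of \cite[Proposition 5.1]{S18}, we compare $V_k$ with the autoregression driven by the innovations. Let
\[
W_k=\sum_{l=1}^kA_s^{l-1}b_s\eps_{k-l},\qquad M_n^0=\sum_{k<n}W_k\eps_k .
\]
The matrix $\sum_{k<n}W_kW_k^*$ has mean $nI+O(1)$ and entries of variance $O(n)$. By (G1), a.s.,
\begin{equation}\label{white}
\sum_{k<n}W_kW_k^*=nI+O(\sqrt n\log n),\qquad M_n^0=O(\sqrt n\log n).
\end{equation}

\begin{lem}\label{LV}
For every nondegenerate noise, a.s.,
\[
\sum_{k<n}V_k\eps_k=M_n^0+O(B_n\log n),\qquad\sum_{k<n}V_kV_k^*=nI+O(\sqrt{nB_n}\log n).
\]
\end{lem}

\begin{proof}
Norms and inner products of functions are taken in $L^2(\mu)$, and $\varphi_k=0$ for $k<0$. Let $d_k=\|\varphi_k-z\varphi_{k-1}\|$, so that $d_k=0$ for $k<0$ and $d_0=1$. For $k\geqslant1$, the leading coefficients give $\langle z\varphi_{k-1},\varphi_k\rangle=(1-\beta_k^2)^{1/2}$, whence $d_k^2\leqslant2\beta_k^2$.

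For $l\geqslant1$ put $\Delta_{k,l}=z^{-l}\varphi_k-\varphi_{k-l}$. Then $\|\Delta_{k,l}\|\leqslant d_k+\dots+d_{k-l+1}$, so
\begin{equation}\label{Delta}
\sum_{k<n}\|\Delta_{k,l}\|^2\leqslant2l^2B_n .
\end{equation}
The difference $R_k=V_k-W_k$ equals $\sum_{l\geqslant1}A_s^{l-1}b_s\Delta_{k,l}[\xi]$. By Minkowski's inequality,
\[
\sum_{k<n}\dE|R_k|^2\leqslant CB_n .
\]
Then (G1) gives $\sum_{k<n}|R_k|^2=O(B_n\log n)$ a.s. The second claim follows from \eqref{white}, the Cauchy--Schwarz inequality and $B_n\leqslant n+1$.

The polynomial $z^l\Delta_{k,l}$ has degree at most $k$, so $\Delta_{k,l}$ is orthogonal to $z^{-l}\varphi_{k+l}$. Therefore
\[
\dE\,\Delta_{k,l}[\xi]\eps_k=\langle\Delta_{k,l},\varphi_k\rangle=-\langle\Delta_{k,l},\Delta_{k+l,l}\rangle .
\]
By \eqref{Delta}, the absolute values of these terms sum over $k<n$ to at most $2l^2B_{n+l}\leqslant2l^2(B_n+l)$. Hence $|\dE\sum_{k<n}R_k\eps_k|\leqslant CB_n$. If $r_k$ is a fixed coordinate of $R_k$, Wick's formula and Bessel's inequality give
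\[
\Var\sum_{k<n}r_k\eps_k=\sum_{k<n}\dE r_k^2+\sum_{j,k<n}\dE(r_k\eps_j)\,\dE(r_j\eps_k)\leqslant2\sum_{k<n}\dE r_k^2\leqslant CB_n .
\]
The first claim now follows from (G1).
\end{proof}

\begin{lem}\label{LK}
There are constants depending only on $\theta$ such that, for $n\geqslant p$,
\[
\sum_{k<n}\|\varphi_k(A_s)\|^2\leqslant C\sigma_n^{-C},\qquad\lambda_{\min}(K_n)\geqslant c\,\sigma_{n-p}^{-c},\qquad B_n\leqslant C\log\big(2+\lambda_{\min}(K_n)\big).
\]
\end{lem}

\begin{proof}
Fix $\rho(A_s)<r<r'<1$. By \eqref{CD}, $|\varphi_m^\sharp(z)|^2\geqslant1-|z|^2$ in the unit disc. Thus $\log(|\varphi_m^\sharp|^2/(1-r'^2))$ is harmonic and positive on $|z|<r'$. Since $\varphi_m^\sharp(0)=1/\sigma_m$, Harnack's inequality gives
\[
c\,\sigma_m^{-c}\leqslant|\varphi_m^\sharp(z)|\leqslant C\sigma_m^{-C}\qquad(|z|\leqslant r).
\]
The upper bound, \eqref{CD} and Cauchy's formula on $|z|=r$ prove the first claim. The lower bound gives in the same way $\|\varphi_m^\sharp(A_s)^{-1}\|\leqslant C\sigma_m^c$.

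Let $m=n-p$ and $|v|=1$. Since the vectors $A_s^jb_s$, $j<p$, span the space, there is a real polynomial $q$ of degree less than $p$ such that
\[
q(A_s)b_s=\varphi_m^\sharp(A_s)^{-1}v,\qquad\max_{|z|=1}|q(z)|\leqslant C\sigma_m^c .
\]
The polynomial $\psi=q\varphi_m^\sharp$ has degree less than $n$. It satisfies $\|\psi\|_{L^2(\mu)}\leqslant C\sigma_m^c$ and $v^*\psi(A_s)b_s=1$. Expanding $\psi$ on $(\varphi_k)_{k<n}$ and using the Cauchy--Schwarz inequality, we get $1\leqslant\|\psi\|_{L^2(\mu)}^2\,v^*K_nv$. This is the second claim. The third follows from $\sigma_{n-p}^{-2}\geqslant\exp(B_n-p-1)$.
\end{proof}

The last lemma gives the limit laws of the statistic which will approximate $\hth_n-\theta$.

\begin{lem}\label{Lt}
Let $(h_k)$ be any deterministic sequence of vectors of the same dimension as $W_k$. Put
\[
Q_n=nI+\sum_{k<n}h_kh_k^*,\qquad t_n=Q_n^{-1}\sum_{k<n}(W_k-h_k)\eps_k,\qquad\tau_n=\frac1n\sum_{k<n}|h_k|^2 .
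\]
For every vector $e\neq0$, with $s^2=e^*I^{-1}e$ and $s>0$, the following hold a.s.
\begin{enumerate}
\item[(a)] $\sum_{k=1}^n(t_kt_k^*-Q_k^{-1})=o(\log n)$.
\item[(b)] $\limsup|e^*t_n|/a_n\leqslant s$.
\item[(c)] If $\sum_{k=1}^n k^{-1}\min(1,\tau_k)=o(\log n)$, then $\limsup e^*t_n/a_n=s$.
\end{enumerate}
\end{lem}

\begin{proof}
Throughout we use $\|Q_n^{-1}\|\leqslant C/n$.

(a) Let $x_k=e^*t_k$ and $S_n=\sum_{k\leqslant n}x_k^2$. We have $\dE x_k^2=e^*Q_k^{-1}e+O(k^{-2})$, so $\|x_k\|_{L^4}\leqslant Ck^{-1/2}$. As a function of $\eps=(\eps_i)_{i<n}$, the variable $x_k$ has gradient $J_k\eps+c_k$. Here $J_k$ is symmetric, of rank at most $k$ and norm at most $C/k$. The vector $c_k$ has coordinates $-e^*Q_k^{-1}h_i$ for $i<k$ and zero otherwise. For $k\leqslant l$,
\[
|c_k^*c_l|=|e^*(Id-kQ_k^{-1}I)Q_l^{-1}e|\leqslant C/l .
\]
Moreover, $J_kJ_l$ has trace norm at most $C/l$, while $|J_lc_k|\leqslant C/l$ and $|J_kc_l|\leqslant C/(k\sqrt l)$. The Gaussian Poincar\'e inequality and H\"older's inequality give
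\[
\Var S_n\leqslant4\sum_{k,l\leqslant n}\dE\big(x_kx_l\,(\nabla x_k)^*\nabla x_l\big)\leqslant C\sum_{k\leqslant l\leqslant n}\frac1{\sqrt{kl}}\Big(\frac1l+\frac1{k\sqrt l}\Big)\leqslant C\log n .
\]
By Chebyshev's inequality and the Borel--Cantelli lemma, $S_n-\dE S_n=o(\log n)$ along $n=\lceil\exp(j^2)\rceil$. Both $S_n$ and $\dE S_n$ are nondecreasing, and $\dE S_n$ varies by $O(j)$ between two consecutive such times. So the estimate holds for all $n$, and (a) follows by polarization.

(b) A real martingale started at zero, with conditionally Gaussian increments, exceeds $x$ while its bracket is at most $y$ with probability at most $\exp(-x^2/2y)$. With the Borel--Cantelli lemma this gives the following principle.

\smallskip
$(*)$ \emph{Let $\log n_j\geqslant cj$, and for each $j$ let $m^{(j)}$ be such a martingale. If its final bracket is a.s.\ at most $(u^2+o(1))/n_j$ for a constant $u\geqslant0$, then $\limsup_j\sup|m^{(j)}|/a_{n_j}\leqslant u$ a.s.}
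\smallskip

Fix $\delta\in(0,1)$. Let $n_1=16$, and let $n_{j+1}$ be the first $n>n_j$ such that $n>(1+\delta)n_j$ or $\tr(Q_{n_j}^{-1}-Q_n^{-1})>\delta/n_j$. Since $\tr Q_n^{-1}$ decreases and is at most $C/n$, each interval $[N,2N]$ contains a bounded number of the $n_j$. Thus $(*)$ applies.

The entries of $Q_n^{-1/2}\sum_{k<n}h_kW_k^*$ are centered Gaussian with bounded variance, hence $O(\log n)$. With \eqref{white}, this yields
\[
Q_n^{-1/2}\sum_{k<n}(W_k-h_k)(W_k-h_k)^*\,Q_n^{-1/2}\longrightarrow Id\quad a.s.
\]
Since $e^*Q_n^{-1}e\leqslant s^2/n$, principle $(*)$ gives $\limsup|e^*t_{n_j}|/a_{n_j}\leqslant s$.

It remains to bound the oscillation of $t_n$ on $n_j\leqslant n<n_{j+1}$. Let $\zeta_n$ be a centered Gaussian random walk with step covariance $I$, independent of the noise. Write
\[
t_n=g_n+Q_n^{-1}Z_n,\qquad g_n=Q_n^{-1}\Big(\zeta_n-\sum_{k<n}h_k\eps_k\Big),\qquad Z_n=M_n^0-\zeta_n .
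\]
We have $\dE g_kg_l^*=Q_l^{-1}$ for $k\leqslant l$. So $g_n-g_{n_j}$ has independent Gaussian increments, of total variance at most $\delta/n_j$ on the block. The martingale $Z_n$ has bracket $2nI+o(n)$. By $(*)$, for large $j$ and all $n$ in the block,
\[
|g_n-g_{n_j}|\leqslant C\sqrt\delta\,a_{n_j},\qquad|Z_n-Z_{n_j}|\leqslant C\sqrt\delta\,n_ja_{n_j},\qquad|Z_{n_j}|\leqslant Cn_ja_{n_j},
\]
where $C$ does not depend on $\delta$. Also $\|Q_n^{-1}-Q_{n_j}^{-1}\|\leqslant\delta/n_j$. Hence $|t_n-t_{n_j}|\leqslant C\sqrt\delta\,a_{n_j}$. Since $a_{n_j}\leqslant(1+\delta)a_n$, letting $\delta\to0$ proves (b).

(c) Fix an integer $N\geqslant3$ and now let $n_j=N^j$. We have $\tau_k\geqslant\tau_{n_j}/2$ for $n_j\leqslant k<2n_j$. So the hypothesis provides a set $\mathcal J$ of integers, of density one, along which $\tau_{n_j}\to0$. For $n=n_j$ with $j\in\mathcal J$, we have $nQ_n^{-1}\to I^{-1}$, and $\sum_{k<n}h_k\eps_k=o(na_n)$ and $M_n^0=O(na_n)$ by $(*)$. Along these times, therefore,
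\[
e^*t_n=n^{-1}e^*I^{-1}M_n^0+o(a_n).
\]
Realize the $\eps_k$ as Brownian increments. The Dambis--Dubins--Schwarz theorem and \eqref{white} give a Brownian motion $\mathsf B$ such that
\[
e^*I^{-1}M_n^0=s\,\mathsf B\big(n+O(\sqrt n\log n)\big)=s\,\mathsf B(n)+o(\sqrt n)\quad a.s.
\]
The events $\{\mathsf B(n_j)-\mathsf B(n_{j-1})\geqslant(1-2/N)n_ja_{n_j}\}$ are independent, with probability at least $c/j$. Since $\sum_{j\in\mathcal J}1/j=\infty$, infinitely many of them occur with $j\in\mathcal J$. Finally, $|\mathsf B(n_{j-1})|\leqslant2N^{-1/2}n_ja_{n_j}$ for large $j$. Hence $\limsup e^*t_n/a_n\geqslant s(1-2/N-2N^{-1/2})$, and we let $N\to\infty$.
\end{proof}

\section{Proofs of the main results.}\label{S6}

\subsection{Proof of Theorem \ref{T4}}\label{P4}

The variable $\det G_n$ is an a.s.\ positive polynomial of degree $2p$ in the innovations. By (G2), Markov's inequality and Proposition \ref{key}, for every $s>0$,
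\begin{align*}
\dP(\Lambda_n>t)&\leqslant\dP(\det G_n\leqslant s\,\dE\det G_n)+\dP(\Lambda_n\det G_n>st\,\dE\det G_n)\\
&\leqslant Cp\,s^{1/(2p)}+\frac{p(p+1)}{st}.
\end{align*}
The choice $s=t^{-2p/(2p+1)}$ gives \eqref{tail}.

For \eqref{rootn} we may assume $n\geqslant4p$, after enlarging $C_p$. Chebyshev's inequality gives $\dP(\|\xi\|_{n-p}^2<n/2)\leqslant32/n$. Together with \eqref{tail}, this shows that the hypotheses of Lemma \ref{Linfo} with $\ell=p$ fail with probability at most $C_pn^{-\gamma}$. When they hold, $n(\hth_n-\theta)^*\Gamma_p(\hth_n-\theta)\leqslant8\Lambda_n$, and we apply \eqref{tail} once more. \qed

\subsection{Proof of Theorem \ref{T1}}\label{P1}

The minimum in \eqref{Lambda} is nondecreasing in $n$. Therefore
\begin{equation}\label{mono}
\Lambda_n\leqslant\Lambda_m+\sum_{m\leqslant k<n}\eps_k^2\qquad(p<m\leqslant n).
\end{equation}
Let $n_j=j^{2p+3}$. By \eqref{tail},
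\[
\dP(\Lambda_{n_j}>j^{2p+2})\leqslant C_p\,j^{-(2p+2)/(2p+1)},
\]
which is summable. By Chebyshev's inequality, the probabilities that $\sum_{n_j\leqslant k<n_{j+1}}\eps_k^2$ exceeds $2(n_{j+1}-n_j)$ are summable too. Since $n_{j+1}-n_j=O(j^{2p+2})$, the Borel--Cantelli lemma and \eqref{mono} give
\begin{equation}\label{sublin}
\Lambda_n=O\big(n^{1-1/(2p+3)}\big)\quad a.s.
\end{equation}
Moreover, $\|\xi\|_n^2/n\to1$ a.s. So Lemma \ref{Linfo} applies with $\ell=p$ for all large $n$, and
\[
\lambda_{\min}(\Gamma_p)\,|\hth_n-\theta|^2\leqslant8\Lambda_n/n=O\big(n^{-1/(2p+3)}\big)\quad a.s.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{T2}}\label{P2}

We shall prove the representation
\begin{equation}\label{repr}
\hth_n-\theta=n^{-1}D_sI^{-1}M_n^0+o(n^{-1/2})\quad a.s.
\end{equation}
Then \eqref{QSL} and \eqref{LIL} follow from Lemma \ref{Lt} with $h_k=0$, the cross terms in \eqref{QSL} being negligible by the Cauchy--Schwarz inequality. The convergence in law follows from the martingale central limit theorem for $M_n^0$.

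Write $\hth_n-\theta=D_sv_s+D_uv_u+D_ev_e$, omitting the index $n$. All the estimates below hold a.s.

\medskip
\noindent\emph{Step 1: the explosive part.} By \eqref{sublin}, Lemma \ref{Linfo} applies with $\ell=\lceil(\log n)^2\rceil$ for large $n$. Lemma \ref{Lgram} then gives $v_e=O(n^{-2})$.

\medskip
\noindent\emph{Step 2: $\Lambda_n=o(\sqrt n)$.} By \eqref{szego}, the absolute values of the coefficients of $\varphi_k$ sum to at most $\sigma_k^{-1}\prod_{j\leqslant k}(1+|\beta_j|)$. Regularity gives $\inf\sigma_k>0$ and $\sum_{j\leqslant n}|\beta_j|=o(\sqrt n)$. Moreover, $Y_k^s$ and $Y_k^u$ grow at most like a fixed power of $k$. Hence there is a deterministic sequence $\varrho_n\geqslant n$ such that $\log\varrho_n=o(\sqrt n)$ and, for large $n$,
\[
\sum_{k<n}\big(|U_k^s|^2+|U_k^u|^2\big)\leqslant\varrho_n^2 .
\]
The explosive recursion has the stationary solution $\wY_k^e=-\sum_{l\geqslant0}A_e^{-l-1}b_e\xi_{k+l}$, whose coordinates are filtered noises. As in \eqref{UV},
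\[
U_k^e=\varphi_k[\wY^e]-\varphi_k(A_e)\wY_0^e .
\]
Each entry of $\varphi_k(A_e)$, viewed as a function of $k<n$, is a vector of $\dR^n$. Let $O_n$ be a deterministic matrix whose columns form an orthonormal basis of the span of these vectors. Let $Z$ be the matrix whose $k$-th row consists of $U_k^{s*}$, $U_k^{u*}$ and the $k$-th row of $O_n$. It has at most $p+p^2$ columns, and $\|Z\|\leqslant2\varrho_n$ for large $n$.

Let $\eps=(\eps_k)_{k<n}$ and $u=(U_k^*(\hth_n-\theta))_{k<n}$. Then $u^*\eps=|u|^2=\Lambda_n\leqslant|\eps|^2=O(n)$. We can write
\[
u=Z\widehat\alpha+r,\qquad r=\big(v_e^*\varphi_k[\wY^e]\big)_{k<n},\qquad\widehat\alpha=(v_s,v_u,\alpha')
\]
for some vector $\alpha'$. Step 1 gives $|r|=O(1/n)$. Also $|\alpha'|\leqslant|u|+|r|+\varrho_n(|v_s|+|v_u|)$, so $|\widehat\alpha|=o(\varrho_n)$ by Theorem \ref{T1}. Consequently,
\[
\Lambda_n=2u^*\eps-|u|^2\leqslant T_n+o(1),\qquad T_n=\sup_\alpha\big(2\alpha^*Z^*\eps-|Z\alpha|^2-\varrho_n^{-2}|\alpha|^2\big).
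\]
We bound $T_n$ by the method of mixtures (see \cite{PLS09}). The rows of $Z$ are predictable, so $\exp(\alpha^*Z^*\eps-\frac12|Z\alpha|^2)$ has mean one for each fixed $\alpha$. Integrating in $\alpha$ against $\mathcal N(0,\varrho_n^2Id)$ gives
\[
\dE\Big(\det(Id+\varrho_n^2Z^*Z)^{-1/2}\exp(T_n/2)\Big)=1 .
\]
By the Borel--Cantelli lemma, the variable under the expectation is eventually at most $n^2$. Hence $T_n=O(\log\varrho_n)=o(\sqrt n)$.

\medskip
\noindent\emph{Step 3: the unit roots.} By Step 2, Lemma \ref{Linfo} applies with $\ell=\lfloor\sqrt n\rfloor$ for large $n$. Lemma \ref{Lgram} gives $|v_s|^2+\sqrt n|v_u|^2=o(n^{-1/2})$. Thus
\[
v_s=o(n^{-1/4}),\qquad w:=D_uv_u+D_ev_e=o(n^{-1/2}).
\]
If there is no stable root, this already proves \eqref{repr}.

\medskip
\noindent\emph{Step 4: the stable part.} The sequence $B_n$ is bounded, and $\sum_k\|\varphi_k(A_s)\|^2<\infty$ by Lemma \ref{LK}. In particular, $\sum_k\varphi_k(A_s)\eps_k$ converges. So \eqref{UV} and Lemma \ref{LV} give
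\[
\langle Y^s,Y^s\rangle_n=nI+O(\sqrt n\log n),\qquad\langle Y^s,\xi\rangle_n=M_n^0+O(\log n).
\]
Let $x$ be the sequence $w^*Y$. Then $\|x\|_n\leqslant\Lambda_n^{1/2}+\|v_s^*Y^s\|_n=o(n^{1/4})$. The likelihood equations give
\[
\langle Y^s,Y^s\rangle_n\,v_s=\langle Y^s,\xi\rangle_n-\langle Y^s,x\rangle_n,
\]
and $\langle Y^s-\wY,x\rangle_n=O(\|x\|_n)$ by \eqref{UV}. In view of \eqref{white}, the representation \eqref{repr} will follow from
\begin{equation}\label{orth}
\langle\wY,x\rangle_n=o(\sqrt n).
\end{equation}

For $0\leqslant l\leqslant p$, relation \eqref{state} gives $F^lx=w^*A^lY+\sum_{j<l}(w^*A^{l-1-j}b)F^j\xi$. Since $w=o(n^{-1/2})$,
\begin{equation}\label{Flx}
\|F^lx-w^*A^lY\|_{n-p}=o(1).
\end{equation}
By Lemma \ref{Lshift}, it follows that $\|w^*A^lY\|_{n-p}=o(n^{1/4})$. Then \eqref{CS}, Step 2 and \eqref{Flx} yield
\begin{equation}\label{o1}
\langle\xi,F^lx\rangle_{n-p}=o(\sqrt n)\qquad(0\leqslant l\leqslant p).
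\end{equation}
Let $\chi$ be the product of the characteristic polynomials of $A_u$ and $A_e$. Then $w^*\chi(A)=0$, and \eqref{Flx} gives
\begin{equation}\label{o2}
\|\chi(F)x\|_{n-p}=o(1).
\end{equation}

A coordinate of $\wY$ has the form $y=f(F^{-1})\xi$, where $f$ is a real rational function with no pole on the unit circle. Let $q$ be a real polynomial of degree less than $p$ which interpolates $f$, with multiplicities, at the zeros of $\chi$ of modulus one. Then $f=q+\chi f_1$, where $f_1$ is real and rational with no pole on the circle. Its Laurent series on the circle defines a filtered noise $y'=f_1(F^{-1})\xi$, and $y=q(F^{-1})\xi+\chi(F^{-1})y'$. By Lemma \ref{Lshift},
\[
\langle y,x\rangle_n=\langle\xi,q(F)x\rangle_{n-p}+\langle y',\chi(F)x\rangle_{n-p}+O(\|x\|_n\log n).
\]
The first term is $o(\sqrt n)$ by \eqref{o1}. So is the second, by \eqref{o2} and $\|y'\|_n=O(\sqrt n)$. This proves \eqref{orth}. \qed

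\subsection{Proof of Theorem \ref{T3}}\label{P3}

Here $A_s=A$ and $b_s=b$. For $v\neq0$, the variance of $v^*\eta$ is $\int|v^*(z\,Id-A)^{-1}b|^2\,d\mu$. It is positive, since the rational function is not zero and $\mu$ has infinite support. So $\eta$ has a density.

Let $H$ be the unique linear combination of $Id,A,\dots,A^{p-1}$ such that $Hb=\eta$. Its determinant is a polynomial in $\eta$ which equals $1$ at $\eta=b$. Hence $H$ is a.s.\ invertible. With $\phi_k=\varphi_k(A)b$, formula \eqref{UV} becomes
\[
U_k=V_k-H\phi_k,\qquad K_n=\sum_{k<n}\phi_k\phi_k^* .
\]
For any matrix $H'$, let $Q_n(H')=nI+H'K_nH'^*$ and $t_n(H')$ be given by the formulas of Lemma \ref{Lt} with $h_k=H'\phi_k$.

\medskip
\noindent\emph{Step 1: reduction to $t_n(H)$.} Write $Q_n=Q_n(H)$ and $\omega_n=\lambda_{\min}(Q_n)$. Since $H$ is invertible, Lemma \ref{LK} gives, a.s.,
\begin{equation}\label{omega}
n+\sigma_{n-p}^{-c}=O(\omega_n),\qquad B_n=O(\log\omega_n).
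\end{equation}
By \eqref{filt}, the entries of $K_n^{-1/2}\sum_{k<n}\phi_kV_k^*$ and of $K_n^{-1/2}\sum_{k<n}\phi_k\eps_k$ are centered Gaussian with bounded variance. They are therefore $O(\log n)$. Moreover, $\|Q_n^{-1/2}HK_n^{1/2}\|\leqslant1$. With \eqref{white}, Lemma \ref{LV} and \eqref{omega}, we obtain
\begin{align*}
Q_n^{1/2}t_n(H)&=O(\log n),\\
Q_n^{-1/2}M_n-Q_n^{1/2}t_n(H)&=O(\omega_n^{-1/2}B_n\log n)=O(n^{-1/3}),\\
Q_n^{-1/2}G_nQ_n^{-1/2}-Id&=O\big(\omega_n^{-1}\sqrt{nB_n}\log n+\omega_n^{-1/2}\log n\big)=O(n^{-1/3}).
\end{align*}
It follows that $|\hth_n-\theta|=O(\omega_n^{-1/2}\log n)$, which gives the second claim of (i). It also follows that
\begin{equation}\label{red}
\hth_n-\theta=t_n(H)+o(n^{-1/2}),\qquad G_n^{-1}=Q_n(H)^{-1}+o(1/n)\quad a.s.
\end{equation}

\medskip
\noindent\emph{Step 2: Lemma \ref{Lt} holds for the random matrix $H$.} Almost surely, its conclusions hold simultaneously for all matrices $H'$ with rational entries, including $H'=0$. Fix such an outcome and $\delta\in(0,\frac12)$. Choose a rational $H'$ such that $E=H'H^{-1}$ satisfies $\|E-Id\|\leqslant\delta$. Put
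\[
\widetilde Q_n=EQ_n(H)E^*=Q_n(H')+n(EIE^*-I).
\]
From $EQ_n(H)t_n(H)=Q_n(H')t_n(H')+(E-Id)M_n^0$ we get
\[
(E^*)^{-1}t_n(H)-t_n(H')=\widetilde Q_n^{-1}\big(n(I-EIE^*)\,t_n(H')+(E-Id)M_n^0\big).
\]
Since $\|\widetilde Q_n^{-1}\|\leqslant C/n$ and $M_n^0=nI\,t_n(0)$, these identities yield
\[
|t_n(H)-t_n(H')|\leqslant C\delta\big(|t_n(H')|+|t_n(0)|\big),\qquad\|Q_n(H)^{-1}-Q_n(H')^{-1}\|\leqslant C\delta/n,
\]
where $C$ depends only on $\theta$. By Lemma \ref{Lt}, the upper limits of $|t_n(H')|/a_n$ and of $(\log n)^{-1}\sum_{k\leqslant n}|t_k(H')|^2$ are bounded independently of $H'$. Letting $\delta\to0$, we find that (a) and (b) hold for $t_n(H)$.

If \eqref{cond} holds, the hypothesis of (c) is satisfied for every $H'$, because $\tau_k\leqslant\|H'\|^2\tr K_k/k$. The conclusion of (c) then passes to $H$ in the same way. With \eqref{red}, this proves (i) and (ii). Applied to $e$ and $-e$, it also proves \eqref{LIL} under \eqref{cond}.

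\medskip
\noindent\emph{Step 3: the criterion.} By (ii) and \eqref{red}, the convergence \eqref{QSL} is a.s.\ equivalent to
\[
\sum_{k\leqslant n}\big((kI)^{-1}-Q_k(H)^{-1}\big)=o(\log n).
\]
With $P_k=k^{-1}I^{-1/2}HK_kH^*I^{-1/2}$, the $k$-th term is the positive semidefinite matrix
\[
k^{-1}I^{-1/2}P_k(Id+P_k)^{-1}I^{-1/2}.
\]
Since $H$ is invertible, its trace lies between two positive multiples of $k^{-1}\min(1,\tr K_k/k)$, with factors that depend on $H$ but not on $k$. So \eqref{QSL} holds with probability one if \eqref{cond} is satisfied, and with probability zero otherwise. \qed

\end{document}
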